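\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\STSW}{\mathrm{STSW}}
\newcommand{\Rad}{\mathcal{R}^\alpha_{\T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spherical Tree-Sliced Wasserstein Distance from a Single Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Spherical Tree-Sliced Wasserstein (STSW) distance compares measures on $\Sd$ through their
images on spherical trees, each made of a root and $k$ edges. Tran et al.\ proved that the images
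on all trees, with all roots, determine a measure, so that STSW is a metric. We show that with their
softmax splitting map, one root is enough if and only if $k\ge3$. More generally, we characterize
the sets of roots that give an injective transform. No finite set works for $k=1$, and the smallest
sets have $d$ points for $k=2$. For $k\ge3$ we prove $\W_1\le C\,\STSW^{1/(d+1)}$ uniformly over all
distributions of the root, including point masses. This exponent is optimal whenever the support of
the root distribution misses a great circle. Finally, we remove the averaging altogether: one tree
with $k$ evenly spread edges controls $\W_1$ with the same exponent, up to an additive error of
order $k^{-1/(d-1)}$. Neither the exponent nor the order of this error can be improved.
\end{abstract}

\section{Introduction}

Probability measures on a sphere describe directional observations, geophysical events and
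normalized feature vectors. Optimal Transport (OT) compares such measures in a way that respects the
geometry, but it is expensive to compute. Sliced methods lower the cost by sending the measures to
simple spaces on which OT is explicit.

Tran et al.\ \cite{stsw} use \emph{spherical trees} for this purpose. A spherical tree consists of
$k$ meridians leaving a common root, and a \emph{splitting map} shares the mass of each point among
them. Their main results \cite[Theorems 4.3 and 5.2]{stsw} concern continuous, orthogonally
invariant splitting maps. They state that the associated Radon transform is injective on $L^1(\Sd)$,
and that averaging over uniformly distributed trees gives an invariant metric, STSW. The proof
averages out the edges and then inverts a classical transform by letting the root range over the
sphere. It gives no rate, and it does not show that the edges carry any information. In this paper
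we determine when the edges can take the place of the moving root, and how stably.

\paragraph{Related work.} Sliced distances on the sphere include those of \cite{bonet,quellmalz}.
Up to a change of variable, the parallel slices of \cite{quellmalz} are spherical trees with one
edge. Tree systems in Euclidean space were introduced in \cite{tswsl}. There, each line has its own
projection. On a spherical tree all edges share one projection, the distance to the root, so for a
fixed root all angular information must come from the splitting map.

On a ball of $\R^{d+1}$, Carlier, Figalli, M\'erigot and Wang \cite{cfmw} proved the sharp bound
$\W_1\lesssim \mathrm{SW}_1^{1/(d+1)}$ for the Sliced Wasserstein distance, and Zighem \cite{zighem}
found the sharp exponents for all orders $p$. STSW dominates $\mathrm{SW}_1$ when the root is
uniform, so it inherits the exponent $1/(d+1)$ in that case. This argument needs all directions.
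Cholaquidis \cite{chol} showed that, for measures on a ball, any angular gap in the directions
destroys H\"older stability, and finitely many directions do not even give injectivity. For
spherical means, uniqueness from a restricted set of centers is classically governed by zero sets of
harmonic polynomials \cite{aq,avz}.

Two of our techniques are borrowed. Discretizing a zonal convolution by positive quadrature comes
from the theory of zonal function networks \cite{mnw,mhaskar}. Oscillating densities with flat
fronts are used for sharpness in the Euclidean setting in \cite{zighem}.

\paragraph{Contribution.} For the softmax splitting map of \cite{stsw} and every $d\ge2$, we prove
three results.

1. We characterize, for every $k$, the sets of roots on which the transform is injective. The least
number of roots is infinite for $k=1$, is $d$ for $k=2$, and is one for $k\ge3$.

2. For $k\ge3$ we show that STSW is a metric for \emph{every} root distribution, with
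$c\,\W_1^{d+1}\le\STSW\le C\,\W_1$. Thus one root already gives the exponent that \cite{cfmw} yields
from all roots. It is optimal for every root distribution whose support misses a great circle.

3. We bound $\W_1$ by the transport cost on \emph{one} tree, simultaneously for all pairs of
measures, with the optimal exponent and the optimal additive error.

\paragraph{Organization.} Definitions are recalled in \S\ref{sec:prelim}. The representation formula
behind our results is stated in \S\ref{sec:root}. We treat injectivity in \S\ref{sec:radon} and
stability in \S\ref{sec:stsw}. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the objects of \cite{stsw}. Throughout, $d\ge2$ and $m=d-1$. Spheres carry
their geodesic distance and their uniform probability measure.

\textbf{Wasserstein Distance.} For $\mu,\nu\in\mathcal P(\Sd)$, the distance $\W_1(\mu,\nu)$ is the
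supremum of $\int\phi\,d(\mu-\nu)$ over all $1$-Lipschitz functions $\phi$. It is at most $\pi$.

\textbf{Spherical Trees.} Given a root $x\in\Sd$, let $S=\Sd\cap x^\perp\cong\mathbb S^m$ be its
equator. We write points as
\[
z=x\cos t+\omega\sin t,\qquad t\in[0,\pi],\quad\omega\in S .
\]
A spherical tree $\T$ is given by $x$ and by $k$ distinct edges $y_1,\dots,y_k\in S$. As a metric
space it consists of $k$ copies of $[0,\pi]$ glued at $0$.

\textbf{Spherical Radon Transform.} A splitting map assigns a probability vector
$(\alpha_i(z,\T))_{i\le k}$ to each point and tree, in a Borel way. For a finite signed measure $f$,
the transform $\Rad f$ places the measure $t_\sharp(\alpha_if)$ on the $i$th copy of $[0,\pi]$.

Let $\theta(\omega,y)=\arccos\ip{\omega}{y}$. The \emph{softmax splitting map} of \cite{stsw} is the
softmax of the numbers $\zeta\sin t\cdot\theta(\omega,y_i)$. Put $u=\pi/2-\theta$,
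$u_i=u(\omega,y_i)=\arcsin\ip{\omega}{y_i}$ and $a(t)=-\zeta\sin t$. Then
\begin{equation}\label{eq:alpha}
\alpha_i=\frac{e^{a(t)u_i}}{kZ},\qquad Z=\frac1k\sum_{l=1}^ke^{a(t)u_l}.
\end{equation}
\emph{Unless stated otherwise, $\alpha$ is this map, with a fixed $\zeta\neq0$ of either sign.}
The function $\sin t\cdot u_i$ is the degree-one homogeneous extension of a Lipschitz function on
$S$, evaluated at the projection of $z$ to $x^\perp$. Hence $e^{a(t)u_i}$, $Z$, $1/Z$ and
$k\alpha_i$ are bounded and Lipschitz on $\Sd$, with constants depending only on $\zeta$.

\textbf{Spherical Tree-Sliced Wasserstein Distance.} The $1$-Wasserstein distance between $\Rad\mu$
and $\Rad\nu$ on $\T$ is
\begin{equation}\label{eq:dual}
\W_\T(\mu,\nu)=\sum_{i=1}^k\int_0^\pi\Bigl|\int_{\{t>t_0\}}\alpha_i\,d(\mu-\nu)\Bigr|\,dt_0
=\sup_{h_1,\dots,h_k}\int\sum_{i=1}^kh_i(t)\,\alpha_i\,d(\mu-\nu),
\end{equation}
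where the $h_i$ are $1$-Lipschitz and $h_i(0)=0$. For a probability distribution $\sigma$ on trees,
let $\STSW_\sigma=\int\W_\T\,d\sigma(\T)$. We write $\sigma_\rho$ for the distribution under which
the root has law $\rho$ and, given the root, the edges are independent and uniform on $S$. The
distance of \cite{stsw} is the case of uniform $\rho$.

\section{Spherical Trees with a Common Root}\label{sec:root}

In this section we fix a root $x$ and express functions on $\Sd$ through the splitting map. For
$a\in I=[-|\zeta|,|\zeta|]$ we consider two kernels $F(a,\omega,y)$, with $y$ in a probability space
$\Omega$:
\[
\text{(E)}\quad \Omega=S,\quad F=e^{au(\omega,y)};\qquad\qquad
\text{(S)}\quad \Omega=S^k,\quad F=\frac{e^{au_1}}{\sum_{l}e^{au_l}}.
\]
The notation $\lesssim$ hides constants depending on $d$ and $\zeta$. Whenever case (S) is used,
they may also depend on $k$.

\begin{proposition}\label{prop:rep}
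Consider case \textup{(E)}, or case \textup{(S)} with $k\ge3$. For every polynomial $P$ on $\Sd$ of
degree at most $N$, where $N\ge1$, there is a continuous function $h$ on $[0,\pi]\times\Omega$ with
\[
P(z)=\int_\Omega h(t,y)F(a(t),\omega,y)\,dy,\qquad
|h|\lesssim N^d\|P\|_\infty,\qquad|\partial_th|\lesssim N^{d+1}\|P\|_\infty .
\]
In case \textup{(E)}, $h(t,\cdot)$ is a polynomial of degree at most $N$. In case \textup{(S)} with
$k=2$, the conclusion holds for all $P$ that are odd in $\omega$.
\end{proposition}

\begin{remark}
The kernel $u$ is odd in $\omega$, so even functions are detected only through the nonlinearity of
the softmax. For $k=2$ the function $\alpha_1-\frac12$ is still odd, and a third edge is needed to
break this symmetry. The factor $N^d$ comes from the conical singularities of $u$ at $\omega=\pm y$.
\end{remark}

The test functions in \eqref{eq:dual} vanish at the root, so we also need the following version.

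\begin{corollary}\label{cor:lip}
Consider case \textup{(E)}, or case \textup{(S)} with $k\ge3$. Let $\phi$ be $1$-Lipschitz with
$\phi(x)=0$, and let $N\in\{1,2,4,\dots\}$. There is a continuous $h$ with $h(0,\cdot)=0$ and
\[
\Bigl|\phi(z)-\int_\Omega h(t,y)F(a(t),\omega,y)\,dy\Bigr|\lesssim\frac1N,\qquad
|h|\lesssim N^{d-1},\qquad\operatorname{Lip}h(\cdot,y)\lesssim N^d .
\]
In case \textup{(E)}, $h(t,\cdot)$ is a polynomial of degree at most $N$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:rep}.

\section{Spherical Radon Transform with Restricted Roots}\label{sec:radon}

We now ask which roots are needed for injectivity.

\begin{definition}[Determining sets]
A nonempty set $X\subset\Sd$ is \emph{determining} if $f=0$ is the only finite signed measure such
that $\Rad f=0$ for all trees $\T$ with $k$ edges and root in $X$.
\end{definition}

The injectivity theorem of \cite{stsw} concerns $X=\Sd$. Let $R_xz=z-2\ip{x}{z}x$, and let $G_X$ be
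the closed subgroup of $\mathrm O(d+1)$ generated by the reflections $R_x$, $x\in X$. By a spherical
harmonic we always mean one of a single degree.

\begin{theorem}\label{thm:inj}
Let $X\subset\Sd$ be nonempty.
\begin{enumerate}
\item[(a)] For any $k$ and any Borel splitting map, $X$ is determining if no nonzero spherical
harmonic vanishes on $X$. For $k=1$ this condition is necessary, and no finite set satisfies it.
\item[(b)] For the softmax map with $k=2$, $X$ is determining if and only if $G_X$ contains
$\mathrm{SO}(V)\times\mathrm{SO}(V^\perp)$ for some linear subspace $V\subset\R^{d+1}$, possibly the
whole space. The smallest determining sets have exactly $d$ points.
\item[(c)] For the softmax map with $k\ge3$, every $X$ is determining.
\end{enumerate}
Whenever injectivity fails for $k=1$ or in \textup{(b)}, the kernel contains a nonzero spherical
harmonic. The classification is therefore the same on $L^1(\Sd)$.
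\end{theorem}

The proof is in Appendix~\ref{app:inj}. Part (a) is the classical harmonic criterion for spherical
means, applied after summing over the edges. We include it because it shows that the continuity and
invariance assumed in \cite{stsw} are not needed. The new content lies in (b) and (c).

\section{Stability of the Spherical Tree-Sliced Wasserstein Distance}\label{sec:stsw}

In this section we make Theorem~\ref{thm:inj}(c) quantitative, first for an average over edges and
then for an individual tree.

\subsection{A single root}

\begin{theorem}\label{thm:root}
Let $k\ge3$. There are constants $c=c(d,k,\zeta)>0$ and $C=C(\zeta)$ such that, for every root
distribution $\rho$ and all $\mu,\nu\in\mathcal P(\Sd)$,
\[
c\,\W_1(\mu,\nu)^{d+1}\le\STSW_{\sigma_\rho}(\mu,\nu)\le C\,\W_1(\mu,\nu).
\]
In particular, $\STSW_{\sigma_\rho}$ is a metric, and it metrizes weak convergence. It is invariant
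under every orthogonal transformation that preserves $\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:root}. For a point mass $\rho$ the lower bound fails if $k\le2$,
by Theorem~\ref{thm:inj}. It also fails if $\zeta=0$, which reduces to $k=1$.

\subsection{A single tree}

We call a subset of $S$ \emph{$\delta$-dense} if every point of $S$ is within distance $\delta$ of
it.

\begin{theorem}\label{thm:tree}
There is a constant $C=C(d,\zeta)$ such that, for every $k$, every tree $\T$ whose $k$ edges are
$\delta$-dense, and all $\mu,\nu\in\mathcal P(\Sd)$,
\[
\W_1(\mu,\nu)\le C\bigl(k\delta^{d-1}\,\W_\T(\mu,\nu)\bigr)^{1/(d+1)}+C\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tree}. For evenly spread edges, meaning
$\delta\asymp k^{-1/(d-1)}$, the bound reads
\begin{equation}\label{eq:even}
\W_1\lesssim\W_\T^{1/(d+1)}+k^{-1/(d-1)} .
\end{equation}

\begin{remark}
The theorem also applies to one tree drawn by the sampler of \cite{stsw}. The equator has a
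$\delta/2$-net of $O(\delta^{-m})$ points, and $k$ uniform edges miss a given cap of radius
$\delta/2$ with probability at most $e^{-ck\delta^m}$. So for $k\ge2$, with probability at least
$1-1/k$, the bound $\W_1\lesssim(\W_\T\log k)^{1/(d+1)}+(\log k/k)^{1/(d-1)}$ holds for all pairs of
measures at once.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:sharp}
\textup{(a)} Let $X\subset\Sd$ be a closed set disjoint from some great circle. There are
$c,C,n_0>0$, depending only on $d,\zeta,X$, with the following property. For every $k$, every
distribution $\sigma$ on trees with $k$ edges and root in $X$, and every $n\ge n_0$, there are
$\mu,\nu\in\mathcal P(\Sd)$ with smooth densities such that
\[
\W_1(\mu,\nu)\ge c/n,\qquad\STSW_\sigma(\mu,\nu)\le Cn^{-d-1}(\log n)^2 .
\]
\textup{(b)} For every tree $\T$ with $k$ edges and every splitting map, there are
$\mu,\nu\in\mathcal P(\Sd)$ with $\W_\T(\mu,\nu)=0$ and $\W_1(\mu,\nu)\ge c_d\,k^{-1/(d-1)}$.
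\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By (a), the power $d+1$ in Theorem~\ref{thm:root} cannot
be lowered for any $\rho$ whose support misses a great circle. This covers every finitely supported
$\rho$, and every $\rho$ supported in a cap of radius less than $\pi/2$. Next, apply (a) with
$X=\{x\}$ and $\sigma$ a point mass, and let first $k$ and then $n$ tend to infinity. This shows
that the exponent in \eqref{eq:even} cannot be raised. By (b), the additive term in \eqref{eq:even}
has the optimal order.

\section{Conclusion}

With at least three edges, the softmax splitting map makes the motion of the root unnecessary. One
root gives injectivity and H\"older stability with the exact exponent $1/(d+1)$. One tree gives the
same stability down to the finest scale that its number of edges allows. Our optimality statement
does not cover root distributions whose support meets every great circle, such as the uniform one.
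For $k=2$ we have settled injectivity but have not studied stability.

\begin{thebibliography}{99}
\bibitem{aq} M.~Agranovsky and E.~T. Quinto. Injectivity sets for the Radon transform over circles
and complete systems of radial functions. \emph{J. Funct. Anal.} 139, 1996.
\bibitem{avz} M.~Agranovsky, V.~Volchkov and L.~Zalcman. Conical uniqueness sets for the spherical
Radon transform. \emph{Bull. London Math. Soc.} 31, 1999.
\bibitem{bh} B.~Baxter and S.~Hubbert. Radial basis functions for the sphere. In \emph{Recent
Progress in Multivariate Approximation}, Birkh\"auser, 2001.
\bibitem{bonet} C.~Bonet, P.~Berg, N.~Courty, F.~Septier, L.~Drumetz and M.-T. Pham. Spherical
Sliced-Wasserstein. arXiv:2206.08780.
\bibitem{cfmw} G.~Carlier, A.~Figalli, Q.~M\'erigot and Y.~Wang. Sharp comparisons between sliced
Wasserstein and standard $1$-Wasserstein distances. Preprint, 2025.
\bibitem{chol} A.~Cholaquidis. Sharp stability for restricted Cram\'er--Wold projections.
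arXiv:2612.32456.
\bibitem{daixu} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and
Balls}. Springer, 2013.
\bibitem{ep} M.~L. Eaton and M.~Perlman. Generating $O(n)$ with reflections. \emph{Pacific J. Math.}
73:73--80, 1977.
\bibitem{mhaskar} H.~N. Mhaskar. Function approximation with zonal function networks with activation
functions analogous to the rectified linear unit functions. arXiv:1709.08174.
\bibitem{mnw} H.~N. Mhaskar, F.~J. Narcowich and J.~D. Ward. Spherical Marcinkiewicz--Zygmund
inequalities and positive quadrature. \emph{Math. Comp.} 70, 2001; corrigendum, 71, 2002.
\bibitem{quellmalz} M.~Quellmalz, L.~Buecher and G.~Steidl. Parallelly sliced optimal transport on
spheres and on the rotation group. arXiv:2401.16896.
\bibitem{schoenberg} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}
9, 1942.
\bibitem{stsw} H.~V. Tran, T.~T. Chu, K.~N.~M. Nguyen, T.~Pham, T.~Le and T.~M. Nguyen. Spherical
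Tree-Sliced Wasserstein distance. \emph{ICLR}, 2025. arXiv:2503.11249.
\bibitem{tswsl} V.-H. Tran et al. Tree-Sliced Wasserstein distance: a geometric perspective.
arXiv:2406.13725.
\bibitem{zighem} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants.
arXiv:2612.02888.
\end{thebibliography}

\appendix
\section{Theoretical Proofs}\label{app}

\subsection{Tools}

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $S$. A
\emph{multiplier} is an operator that acts by a scalar on each $\mathcal H_\ell$. By the Funk--Hecke
formula, every kernel that depends only on $\ip{\omega}{y}$ defines one. Polynomials of degree at
most $M$ on $S$ form a space of dimension $\asymp M^m$. We use the following known results.

\begin{enumerate}
\item[(T1)] \emph{Localization} \cite[\S2.6]{daixu}. Let $\chi\in C^\infty[0,\infty)$ be supported
in $[0,2]$ and constant on $[0,\frac12]$. For $M\ge1$, the kernel of the multiplier $\chi(\ell/M)$
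is bounded by $CM^m(1+M\theta)^{-m-1}$, where $C$ is controlled by finitely many derivatives of
$\chi$. For $m=1$ this follows from Poisson summation.
\item[(T2)] \emph{Bernstein and Jackson inequalities} \cite[Ch.~4]{daixu}. The derivatives of order
$j$ of a polynomial $P$ of degree at most $N$ on $\Sd$ are $O_j(N^j\|P\|_\infty)$. For trigonometric
polynomials, $\|P'\|_\infty\le N\|P\|_\infty$. Every $1$-Lipschitz function on $\Sd$ is uniformly
within $O(1/N)$ of a polynomial of degree at most $N$.
\item[(T3)] \emph{Positive quadrature} \cite{mnw}. There is $c_m>0$ such that every finite
$\delta$-dense subset of $S$ carries nonnegative weights that integrate all polynomials of degree at
most $c_m/\delta$ exactly.
\item[(T4)] \emph{Powers of the chordal distance} (see \cite{bh}). For an integer $j\ge0$, the
eigenvalue of the kernel $|\omega-y|^{2j+1}$ on $\mathcal H_\ell$ is
$c_{m,j}\,\Gamma(\ell-j-\frac12)/\Gamma(\ell+m+j+\frac12)$ with $c_{m,j}\ne0$. This is the
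reciprocal of a polynomial in $\ell$ of degree $d+2j$.
\item[(T5)] \emph{Reflection groups} \cite{ep}. If the closed group generated by a set of
reflections of a Euclidean space $V$ is infinite and irreducible, it equals $\mathrm O(V)$.
\end{enumerate}

Fix a smooth $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let
$\psi(s)=\eta(s)-\eta(2s)$. For dyadic $M=1,2,4,\dots$, let $Q^{[M]}$ be the image of $Q$ under the
multiplier $\psi(\ell/M)$. It has degree at most $2M$. By (T1), every continuous $Q$ equals
$\int Q+\sum_MQ^{[M]}$, with uniform convergence. Applying (T1) to $\psi(s)$ and to
$\psi(s)\,[s(s+\frac{m-1}{M})]^{-d}$ gives, for smooth $Q$,
\begin{equation}\label{eq:LP}
\|Q^{[M]}\|_\infty\lesssim\min\bigl(\|Q\|_\infty,\ M^{-2d}\|\Delta_S^dQ\|_\infty\bigr).
\end{equation}
Now let $L$ be a multiplier with eigenvalues $p(\ell)+O(1)$, where $p$ is a polynomial of degree at
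most $d$ with bounded coefficients. Then
\begin{equation}\label{eq:mult}
\|LQ\|_\infty\lesssim M^d\|Q\|_\infty\qquad\text{if }\deg Q\le M,\ M\ge1 .
\end{equation}
For the multiplier $\ell^j$ with $1\le j\le d$, this follows by applying (T1) to $s^j\psi(s)$ and
summing over dyadic scales. For the bounded part, it follows from Parseval's identity and the bound
$\|\cdot\|_\infty\lesssim M^{m/2}\|\cdot\|_2$ on polynomials of degree at most $M$.

\subsection{Inversion on the equator}

For a function $\kappa$ on $[-\frac\pi2,\frac\pi2]$, let $\lambda_\ell(\kappa)$ be the eigenvalue of
the kernel $\kappa(u(\omega,y))$ on $\mathcal H_\ell$.

\begin{lemma}\label{lem:exp}
Let $\kappa\in C^\infty[-\frac\pi2,\frac\pi2]$ be odd or even. For $\ell\ge1$ of the same parity as
$\kappa$,
\[
\lambda_\ell(\kappa)=\sum_{j=0}^{d-1}c_j\ell^{-d-j}+O(\ell^{-2d}),\qquad c_0=C_d\,\kappa'(\pi/2),
\]
where $C_d\neq0$. The $c_j$ and the error are controlled by finitely many derivatives of $\kappa$.
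For $\ell$ of the other parity, $\lambda_\ell(\kappa)=0$.
\end{lemma}

\begin{proof}
The last claim follows from $u(\omega,-y)=-u(\omega,y)$. Near $y=\omega$, the kernel is a smooth
function of $s=|\omega-y|=2\sin(\theta/2)\ge0$. Let $b_j$ be its Taylor coefficient of $s^{2j+1}$,
so that $b_0=-\kappa'(\pi/2)$. With the sign given by the parity of $\kappa$, put
\[
E(y)=\kappa(u(\omega,y))-\sum_{j<d}b_j\bigl(|\omega-y|^{2j+1}\pm|\omega+y|^{2j+1}\bigr).
\]
Near $\omega$, the even powers of $s$ and the functions $|\omega+y|^{2j+1}$ are smooth in $y$. The
Taylor remainder is $s^{2d+1}$ times a smooth function of $s$, so it is $C^{2d}$ in $y$. By parity,
$E$ is also $C^{2d}$ near $-\omega$. Thus $\Delta_S^dE$ is bounded, and the eigenvalues of $E$ are
$O(\ell^{-2d})$. The subtracted terms are given by (T4), and only $j=0$ contributes to $c_0$.
\end{proof}

Let $\mathcal V_0$ be the constants on $S$, let $\mathcal V_1$ be the odd polynomials, and let
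$\mathcal V_2$ be the even polynomials of mean zero.

\begin{lemma}\label{lem:inv}
Let $q\in\{0,1,2\}$. In case \textup{(S)} assume $k\ge2$, and $k\ge3$ if $q=2$. There are linear
maps $H^q_a:\mathcal V_q\to C(\Omega)$, smooth in $a\in I$, such that
\[
\int_\Omega(H^q_aQ)(y)\,F(a,\omega,y)\,dy=a^qQ(\omega),\qquad
\|H_a^qQ\|_\infty+\|\partial_aH^q_aQ\|_\infty\lesssim M^d\|Q\|_\infty
\]
whenever $\deg Q\le M$ and $M\ge1$. In case \textup{(E)} these maps are multipliers.
\end{lemma}

\begin{proof}
The integral $\int F\,dy$ is a positive smooth function of $a$ alone, which settles $q=0$. Let
$q\in\{1,2\}$. Below, $\ell\ge1$ always has the parity of $q$.

\emph{Step 1: reduction to zonal kernels.} In case (E) let $K_a(u)=e^{au}$. In case (S) we average
$F$ over $y_2,\dots,y_k$. With $g(s)=1/(1+e^{-s})$, the result is $K_a(u_1)$, where
\[
K_a(u)=\mathbb E\,g(au-b),\qquad b=\log\sum_{l=2}^ke^{au_l}.
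\]
Here the $u_l$ are independent, and their common law is symmetric and does not depend on $\omega$.
In both cases $K_a(u)$ is a smooth function of $(a,au)$. Hence
\[
\kappa^1_a(u)=\frac{K_a(u)-K_a(-u)}{2a},\qquad
\kappa^2_a(u)=\frac{K_a(u)+K_a(-u)-2K_a(0)}{2a^2}
\]
are smooth in $(a,u)$, including at $a=0$. Moreover $\lambda_\ell(K_a)=a^q\lambda_\ell(\kappa_a^q)$.

\emph{Step 2: $(\kappa^q_a)'(\pi/2)>0$ for all $a\in I$.} Put $c=a\pi/2$. In case (E) the two
derivatives are $\cosh c$ and $a^{-1}\sinh c$, which are positive. In case (S), note that $g'$ is
positive, even, and strictly decreasing on $[0,\infty)$. We have
\[
(\kappa^1_a)'(\tfrac\pi2)=\tfrac12\,\mathbb E\bigl[g'(c-b)+g'(c+b)\bigr]>0,\qquad
(\kappa^2_a)'(\tfrac\pi2)=\frac{\mathbb E\,\Theta(b)}{2a},
\]
where $\Theta(b)=g'(c-b)-g'(c+b)$. Let $b_*=\log(k-1)$. For $q=2$ we have $k\ge3$, so $b_*>0$. At
$a=0$ the second of these derivatives equals $\frac\pi2g''(-b_*)>0$. Since $\kappa_a^2$ is even in
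$a$, it remains to treat $a>0$. Then $\Theta$ is odd, and positive on $(0,\infty)$.

Let $\tilde b$ be obtained from $b$ by changing the signs of all $u_l$. It has the same law as $b$.
Both lie in $[b_*-c,b_*+c]$, and $b+\tilde b\ge2b_*>0$ by the Cauchy--Schwarz inequality. It suffices
to show that $\Theta(b)+\Theta(\tilde b)>0$. This is clear if $b,\tilde b\ge0$. Otherwise, say $b<0$.
Then $\tilde b>|b|$ and $\tilde b-c\le b_*\le c-|b|$, so $|c-\tilde b|\le c-|b|$. It follows that
$g'(c-\tilde b)\ge g'(c-|b|)$ and $g'(c+\tilde b)<g'(c+|b|)$. Hence
$\Theta(\tilde b)>\Theta(|b|)=-\Theta(b)$, as required.

\emph{Step 3: high degrees.} By Step 2, Lemma~\ref{lem:exp} and compactness of $I$, there is
$\ell_0$ such that $|\lambda_\ell(\kappa_a^q)|\gtrsim\ell^{-d}$ for all $\ell\ge\ell_0$ and $a\in I$.
For $Y\in\mathcal H_\ell$ with $\ell\ge\ell_0$, define
\begin{equation}\label{eq:H}
H^q_aY=Y/\lambda_\ell(\kappa_a^q),
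\end{equation}
viewed as a function of $y$ in case (E) and of $y_1$ in case (S). The required identity holds by
Step 1. Apply Lemma~\ref{lem:exp} to $\kappa_a^q$ and to $\partial_a\kappa_a^q$. It shows that both
$1/\lambda_\ell(\kappa^q_a)$ and its $a$-derivative
$-\lambda_\ell(\partial_a\kappa^q_a)/\lambda_\ell(\kappa^q_a)^2$ have the form $p(\ell)+O(1)$ with
$\deg p\le d$, uniformly in $a$. So \eqref{eq:mult} gives the norm bounds for this part of $H^q_a$.

It remains to define $H^q_a$, smoothly in $a$, on each $\mathcal H_\ell$ with $\ell<\ell_0$. These
finitely many degrees contribute $O(\|Q\|_\infty)$ to the norms.

\emph{Step 4: low degrees, case \textup{(E)}.} The function $w(s)=e^{a\arcsin s}=\sum_nw_ns^n$ solves
$(1-s^2)w''-sw'=a^2w$. Therefore
\[
w_0=1,\qquad w_1=a,\qquad w_{n+2}=\frac{n^2+a^2}{(n+1)(n+2)}\,w_n .
\]
So for every $a\in I$, the function $\kappa^q_a(\arcsin s)$ is a series in $s^q,s^{q+2},\dots$ with
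strictly positive coefficients. Being bounded, it converges uniformly on $[-1,1]$. The kernel
$\ip{\omega}{y}^n$ has nonnegative eigenvalues, and a positive one on $\mathcal H_n$
(cf.\ \cite{schoenberg}). Thus $\lambda_\ell(\kappa_a^q)>0$, and \eqref{eq:H} works in all degrees.

\emph{Step 5: low degrees, case \textup{(S)}.} For $Y\in\mathcal H_\ell$ let
\[
(U_aY)(y)=a^{-q}\int_SY(\omega)F(a,\omega,y)\,d\omega .
\]
The integral vanishes at $a=0$. It has the parity of $\ell$ as a function of $a$, because
$F(-a,\omega,y)=F(a,-\omega,y)$. Hence $a\mapsto U_aY$ is a smooth map from $I$ to $C(\Omega)$. The
kernel $\int F(a,\omega,y)F(a,\omega',y)\,dy$ depends only on $\ip{\omega}{\omega'}$, so it defines
a multiplier. Pairing with $Y$ identifies the eigenvalue:
\[
\int_\Omega(U_aY)(y)F(a,\cdot,y)\,dy=a^q\gamma_\ell(a)Y,\qquad
\gamma_\ell(a)=\|U_aY\|_2^2/\|Y\|_2^2 .
\]
The function $\gamma_\ell$ is smooth and does not depend on the choice of $Y\ne0$. We may set
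$H_a^qY=U_aY/\gamma_\ell(a)$ once we know that $\gamma_\ell(a)>0$ for every $a\in I$. By continuity
in $y$, it suffices to find one $Y$ and one $y\in S^k$ with $(U_aY)(y)\neq0$.

Choose coordinates on $x^\perp$ and write $(\omega_1,\omega_2)=r(\cos\vartheta,\sin\vartheta)$. For
small $\tau>0$ take
\[
y_1=(\cos\tau,\sin\tau,0,\dots,0),\qquad y_2=\dots=y_k=(\cos\tau,-\sin\tau,0,\dots,0).
\]
Then $F=g(aD-b_*)$, where $D=u_1-u_2$ is odd in $\omega$ and $|D|\le2\tau$. As $\tau\to0$, almost
everywhere,
\[
\frac D{2\tau}\longrightarrow D_0=\frac{r\sin\vartheta}{\sqrt{1-r^2\cos^2\vartheta}}
=-\partial_\vartheta\arcsin(r\cos\vartheta).
\]
Write $g(s-b_*)=g(-b_*)+sg_1(s)+s^2g_2(s)$ with $g_1,g_2$ smooth and even. Then $g_1(0)>0$, and
$g_2(0)=g''(-b_*)/2>0$ if $k\ge3$. By parity and dominated convergence,
\[
(U_aY)(y)=\int_SY\,D^qg_q(aD)\,d\omega=(2\tau)^q\Bigl(g_q(0)\int_SYD_0^q\,d\omega+o(1)\Bigr).
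\]
We distinguish three cases. In the first two we use that $\cos^n\vartheta$ has nonnegative cosine
coefficients, with a positive one at frequency $n$.
\begin{itemize}
\item If $q=1$, take $Y=r^\ell\sin\ell\vartheta$. The odd Taylor coefficients of $\arcsin$ are
positive, so for $r>0$,
\[
\int_0^{2\pi}D_0\sin\ell\vartheta\,d\vartheta
=\ell\int_0^{2\pi}\arcsin(r\cos\vartheta)\cos\ell\vartheta\,d\vartheta>0 .
\]
\item If $q=2$ and $d\ge3$, take $Y=r^\ell\cos\ell\vartheta$. Almost everywhere $0<r<1$, and
$D_0^2=1-(1-r^2)\sum_{j\ge0}r^{2j}\cos^{2j}\vartheta$. Hence $\int YD_0^2<0$.
\item If $q=2$ and $d=2$, take $Y=\cos\ell\vartheta$ and $\tau<\pi/(2\ell)$. Here $|D|<2\tau$ on the
two arcs $|\vartheta|<\tau$ and $|\vartheta-\pi|<\tau$, on which $Y>0$, and $|D|=2\tau$ elsewhere.
For $s>0$ the derivative of $s^2g_2(s)$ is $\frac12[g'(s-b_*)-g'(s+b_*)]>0$. So $s^2g_2(as)$ is
strictly increasing in $|s|$, and this also holds for $a=0$. Since $\int Y=0$,
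\[
(U_aY)(y)=\int_SY\,\bigl[D^2g_2(aD)-4\tau^2g_2(2a\tau)\bigr]\,d\omega<0 .
\]
\end{itemize}
In each case $(U_aY)(y)\ne0$ for small $\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep} and Corollary~\ref{cor:lip}}\label{app:rep}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Assume $\|P\|_\infty=1$, and write $P_t(\omega)=P(x\cos t+\omega\sin t)$ for $t\in\R$. A monomial of
degree $j$ in $\omega$ comes with a factor $\sin^jt$. Therefore
\[
P_t=Q_{0,t}+\sin t\cdot Q_{1,t}+\sin^2t\cdot Q_{2,t},
\]
where $Q_{q,t}\in\mathcal V_q$ has degree at most $N$ in $\omega$ and is a trigonometric polynomial
of degree at most $N$ in $t$. If $P$ is odd in $\omega$, only $q=1$ occurs. Define
\[
h(t,\cdot)=\sum_q(-\zeta)^{-q}H^q_{a(t)}Q_{q,t}.
\]
Since $a(t)=-\zeta\sin t$, Lemma~\ref{lem:inv} gives the representation.

To prove the bounds, fix $a\in I$ and let $L$ be $H^q_a$ or $\partial_aH^q_a$. We claim that
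\begin{equation}\label{eq:claim}
\sup_t\|LQ_{q,t}\|_\infty\lesssim N^d,\qquad\sup_t\|L\,\partial_tQ_{q,t}\|_\infty\lesssim N^{d+1}.
\end{equation}
For each $y$, the function $t\mapsto(LQ_{q,t})(y)$ is a trigonometric polynomial of degree at most
$N$. So the second bound follows from the first by (T2). Every real number lies within $1/(2N)$ of a
point $t$ with $r:=|\sin t|\ge1/(4N)$. By (T2) again, restricting the first supremum to such $t$
loses at most a factor $2$.

Fix such a $t$. The case $q=0$ is trivial, since $Q_{0,t}$ is the mean of $P_t$. All derivatives of
positive order of the map $\omega\mapsto x\cos t+\omega\sin t$ are $O(r)$. The chain rule and (T2)
therefore give
\[
\|\Delta_S^dP_t\|_\infty\lesssim\sum_{j=1}^{2d}(Nr)^j\lesssim(Nr)^{2d}.
\]
For $q=1,2$, the function $\sin^qt\cdot Q_{q,t}^{[M]}$ is the odd or the even part of $P_t^{[M]}$. By
\eqref{eq:LP} and Lemma~\ref{lem:inv},
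\[
\|LQ_{q,t}\|_\infty\lesssim r^{-q}\sum_{M\text{ dyadic}}M^d\min\bigl(1,(Nr/M)^{2d}\bigr)
\lesssim r^{-q}(Nr)^d\le N^d,
\]
because $q\le2\le d$. This proves \eqref{eq:claim}, uniformly in $a$. The bounds on $h$ and
$\partial_th$ follow from the chain rule.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Write $N=2^J$. By (T2), choose polynomials $P_j$ of degree at most $2^j$ with
$\|\phi-P_j\|_\infty\lesssim2^{-j}$, and let $P_{-1}=0$. Since $|\phi|\le\pi$, we have
$\|P_j-P_{j-1}\|_\infty\lesssim2^{-j}$ for all $j\ge0$. Apply Proposition~\ref{prop:rep} to these
differences and sum over $j\le J$. As $d\ge2$, this represents $P_J$ by a function $\tilde h$ with
$|\tilde h|\lesssim N^{d-1}$ and $|\partial_t\tilde h|\lesssim N^d$.

The function $h=\min(1,Nt)\,\tilde h$ vanishes at $t=0$, satisfies the same bounds, and represents
$\min(1,Nt)\,P_J$. The latter is within $O(1/N)$ of $\phi$, because $|\phi(z)|\le t$.
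\end{proof}

\subsection{Proof of Theorem~\ref{thm:inj}}\label{app:inj}

\begin{proof}
Let $f_\ell$ be the projection of $f$ to the spherical harmonics of degree $\ell$ on $\Sd$. The
value $f_\ell(x)$ is the integral against $f$ of a polynomial of exact degree $\ell$ in
$\ip{x}{z}=\cos t$. Hence, for a root $x$,
\begin{equation}\label{eq:radial}
t_\sharp f=0\iff f_\ell(x)=0\text{ for all }\ell .
\end{equation}

\paragraph{Part (a).} If $\Rad f=0$, summing over the edges gives $t_\sharp f=0$. For $k=1$ the two
conditions are equivalent. Sufficiency now follows from \eqref{eq:radial}. For necessity, take $f$
whose density is a nonzero harmonic vanishing on $X$. Such a harmonic exists when $X$ is finite,
because for $d\ge2$ the spaces of harmonics have unbounded dimension.

\paragraph{Part (c).} Suppose that $\Rad f=0$ for all trees rooted at $x$. The mass at the root of
$\T$ is $f(\{x\})$, so $f(\{x\})=0$, and therefore $t_\sharp(\alpha_1f)=0$ for each such tree. Tuples
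with repeated edges form a null set in $S^k$. By Proposition~\ref{prop:rep} and Fubini's theorem, $f$
annihilates all polynomials. Hence $f=0$.

\paragraph{Part (b).} \emph{Reduction to harmonics.} The map $-R_x$ sends $(t,\omega)$ to
$(t,-\omega)$. Suppose that $\Rad f=0$ for all trees rooted at $x$. Then $t_\sharp f=0$, and the
argument for (c) shows that $f$ annihilates all polynomials odd in $\omega$. So $f$ is invariant
under $-R_x$. Conversely, these two properties imply $\Rad f=0$, because
$\alpha_1-\frac12=\frac12-\alpha_2=\frac12\tanh(a(t)(u_1-u_2)/2)$ is odd in $\omega$. Orthogonal maps
commute with $f\mapsto f_\ell$. By \eqref{eq:radial}, $X$ fails to be determining if and only if
\begin{equation}\label{eq:obst}
\text{some spherical harmonic }Y\ne0\text{ vanishes on }X\text{ and is invariant under every }
-R_x,\ x\in X.
\end{equation}

\emph{Structure of $G_X$.} Join two roots when they are not orthogonal. The connected components of
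this graph span mutually orthogonal subspaces, and $G_X$ is the product of the closed groups
generated on them. Each factor is irreducible, since a root lies either in a given invariant subspace
or in its orthogonal complement. Let $E_1,\dots,E_p$ be the subspaces whose factor is infinite. By
(T5) these factors are $\mathrm O(E_j)$, and $\dim E_j\ge2$. On the orthogonal complement $E_0$ of
their sum, $G_X$ acts through a finite group.

A generic $G_X$-orbit in $\R^{d+1}$ has codimension $n_X=p+\dim E_0$. If $G_X$ contains some
$\mathrm{SO}(V)\times\mathrm{SO}(V^\perp)$, then $n_X\le2$. Conversely, let $n_X\le2$. Then $p\ge1$
because $d+1\ge3$. For $V=E_1$, the space $V^\perp$ is zero, a line, or $E_2$, so $G_X$ contains
$\mathrm O(V)\times\mathrm{SO}(V^\perp)$. It remains to show that \eqref{eq:obst} holds exactly when
$n_X\ge3$.

\emph{The case $n_X\ge3$.} Consider the polynomials on $\R^{d+1}$ invariant under $G_X$ and
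$-\mathrm{Id}$. They are the invariants of a finite group in the polynomial ring generated by the
squared norms on $E_1,\dots,E_p$ and the coordinates on $E_0$. So three of them are algebraically
independent, and those of degree at most $N$ span a space of dimension at least $cN^3$ for large $N$.
Each is a sum of terms $|z|^{2j}Y$, with $Y$ a $G_X$-invariant homogeneous harmonic polynomial of
even degree. If the spaces of such $Y$ had bounded dimension, the count would be $O(N^2)$. Thus their
dimensions are unbounded.

The set $X$ meets only finitely many $G_X$-orbits, since a finite factor has finitely many roots and
$\mathrm O(E_j)$ is transitive on the unit sphere of $E_j$. Vanishing on $X$ is therefore a bounded
number of linear conditions on $Y$, and \eqref{eq:obst} follows.

\emph{The case $n_X\le2$.} Let $V=E_1$, and pick a root $x\in X\cap V$. Suppose that $Y$ is as in
\eqref{eq:obst}, and view it as a homogeneous harmonic polynomial of degree $\ell$. Then
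$Y\circ A=(\det A)^\ell\,Y$ for all $A\in G_X$. So $Y$ is invariant under
$\mathrm{SO}(V)\times\mathrm{SO}(V^\perp)$. The groups $\mathrm{SO}(V)$ and $\mathrm O(V)$ have the
same orbits, so $Y\circ R_x=Y$ and $\ell$ is even. It follows that $Y$ is also invariant under
$\mathrm O(V^\perp)$; when $V^\perp$ is a line, use the invariance under $-\mathrm{Id}$. For
$v\in V$ and $w\in V^\perp$ we may thus write
\[
Y(v+w)=\sum_{j=0}^{\ell/2}c_j|v|^{\ell-2j}|w|^{2j},\qquad c_0=Y(x)=0 .
\]
If $V^\perp=\{0\}$, then $Y=0$, a contradiction. Otherwise let $j\ge1$ be least with $c_j\ne0$. The
coefficient of $|v|^{\ell-2j}|w|^{2j-2}$ in the Laplacian of $Y$ is
$2j(2j+\dim V^\perp-2)c_j\neq0$, again a contradiction.

\emph{The least number of roots.} If $|X|<d$, the orthogonal complement of $X$ contributes at least
$2$ to $n_X$, and the span of $X$ contributes at least $1$. So $X$ is not determining. Now take $d$
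linearly independent, pairwise non-orthogonal roots, two of which form an angle that is an irrational
multiple of $\pi$. Then $p=1$ and $\dim E_0=1$, so these roots are determining.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}\label{app:root}

\begin{proof}
\emph{Lower bound.} Fix a root $x$, and let $A_x=\int_{S^k}\W_\T(\mu,\nu)\,dy$ be the average over
the edges. Let $\phi$ be $1$-Lipschitz; we may assume $\phi(x)=0$. Take $h$ from
Corollary~\ref{cor:lip} in case (S). For each $y$, apply \eqref{eq:dual} with $h_1$ proportional to
$h(\cdot,y)$ and $h_2=\dots=h_k=0$. Integrating in $y$ and taking the supremum over $\phi$ gives
\[
\W_1(\mu,\nu)\lesssim N^{-1}+N^dA_x\qquad\text{for all dyadic }N .
\]
If $0<A_x\le1$, choose $N\asymp A_x^{-1/(d+1)}$. If $A_x=0$, let $N\to\infty$. If $A_x>1$, use
$\W_1\le\pi$. In all cases $\W_1^{d+1}\lesssim A_x$. By rotation, the constant does not depend on
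$x$, and we integrate against $\rho$.

\emph{Upper bound.} The functions $k\alpha_i$ are bounded and Lipschitz, and $|h_i|\le\pi$ in
\eqref{eq:dual}. So $\sum_ih_i(t)\alpha_i$ is $C(\zeta)$-Lipschitz, and $\W_\T\le C(\zeta)\W_1$ for
every tree.

\emph{Metric and invariance.} Symmetry and the triangle inequality follow from \eqref{eq:dual}. The
two bounds give definiteness and the topology of $\W_1$. Invariance follows from
$\W_{A\T}(A_\sharp\mu,A_\sharp\nu)=\W_\T(\mu,\nu)$ for $A\in\mathrm O(d+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\begin{proof}
Only case (E) is used, so no constant depends on $k$. Since $\W_1\le\pi$, we may assume that
$\delta$ is small.

\emph{Step 1: weights on the edges.} A maximal $\delta$-separated subset of the edges is
$2\delta$-dense. By (T3) there are weights $w_i\ge0$, vanishing off this subset, that are exact up to
degree $4n$ for some dyadic $n\asymp1/\delta$. Apply this quadrature to the square of the reproducing
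kernel at $y_i$ of the polynomials of degree at most $2n$. It shows that $w_i$ is at most the
reciprocal of the dimension of that space, so $w_i\lesssim\delta^m$.

A polynomial $Q$ of degree at most $2M$ is fixed by the multiplier $\eta(\ell/(2M))$. If $M\ge n$,
the nodes are separated by $\delta\gtrsim1/M$, so (T1) gives
\begin{equation}\label{eq:MZ}
\sum_iw_i|Q(y_i)|\lesssim\delta^mM^m\int_S|Q(y)|\sum_{i:\,w_i>0}
\bigl(1+M\theta(y,y_i)\bigr)^{-m-1}dy\lesssim\delta^mM^m\|Q\|_1 .
\end{equation}

\emph{Step 2: the quadrature error.} Fix $a\in I$ and $\omega\in S$, and let
$K(y)=e^{au(\omega,y)}$. We claim that $\|K^{[M]}\|_1\lesssim M^{-d}$. Apply Lemma~\ref{lem:exp} to
the odd and even parts of $K$. By (T1), the kernel of $\ell^{-d-j}\psi(\ell/M)$ has $L^1$ norm
$O(M^{-d-j})$, and so do its odd and even parts. By the addition formula, the error term of the lemma
contributes at most $O(M^{-2d}M^m)$ pointwise. This proves the claim.

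Let $Q$ have degree at most $n$. The quadrature is exact on $Q$, and on $QK^{[M]}$ for $M\le n$.
Using \eqref{eq:MZ} for $M>n$, and $m=d-1$, we get
\begin{equation}\label{eq:quad}
\Bigl|\int_SQK-\sum_iw_iQ(y_i)K(y_i)\Bigr|
\lesssim\|Q\|_\infty\sum_{M>n\text{ dyadic}}\bigl(M^{-d}+\delta^mM^{-1}\bigr)
\lesssim n^{-d}\|Q\|_\infty .
\end{equation}

\emph{Step 3: test functions on the tree.} Let $\phi$ be $1$-Lipschitz with $\phi(x)=0$, and let $Z$
be as in \eqref{eq:alpha}. The product $\phi Z$ is $O(1)$-Lipschitz and vanishes at $x$. Apply
Corollary~\ref{cor:lip} in case (E) to it, with a dyadic $N\le n$. Then apply \eqref{eq:quad} with
$Q=h(t,\cdot)$. This gives, uniformly on $\Sd$,
\[
\Bigl|\phi Z-\sum_iw_ih(t,y_i)e^{a(t)u_i}\Bigr|\lesssim N^{-1}+n^{-d}N^{d-1}\lesssim N^{-1}.
\]
Divide by $Z\asymp1$, and put $h_i(t)=kw_ih(t,y_i)$. By \eqref{eq:alpha},
$|\phi-\sum_ih_i(t)\alpha_i|\lesssim1/N$. Moreover $h_i(0)=0$ and
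$\operatorname{Lip}h_i\lesssim k\delta^mN^d$. With $A=k\delta^m\W_\T(\mu,\nu)$, formula
\eqref{eq:dual} yields
\[
\W_1(\mu,\nu)\lesssim N^{-1}+N^dA\qquad\text{for all dyadic }N\le n .
\]
If $A>1$ the theorem is trivial. Otherwise take the largest dyadic $N\le\min(n,A^{-1/(d+1)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of \textup{(a)}]
In this proof constants depend on $d,\zeta,X$, and not on $k$.

\emph{Step 1: the measures.} Pick a point $z_0$ on a great circle disjoint from $X$, and let $e_1$
be a unit tangent to this circle at $z_0$. Use gnomonic coordinates $v\in z_0^\perp\cong\R^d$, given
by $z=(z_0+v)/|z_0+v|$. They map great circles to straight lines.

For $x\in X$ we have $x\ne\pm z_0$, and the meridian from $x$ through $z_0$ is not tangent to $e_1$.
By compactness there is $\varepsilon\in(0,\frac12)$ with the following property. For $x\in X$,
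$|v|\le\varepsilon$ and $|\xi-e_1|\le\varepsilon$, the phase $\Phi=\ip{\xi}{v}$ satisfies
\[
\sin t\gtrsim1,\qquad|\nabla_\omega\Phi|\gtrsim1
\]
in the polar coordinates about $x$. Fix a nonzero real $\chi\in C_c^\infty(\{|v|<\varepsilon\})$, and
let
\[
f_\xi=n^{-1}\partial_{v_1}\bigl(\chi\sin n\Phi\bigr)\,dv
=\operatorname{Re}\bigl(Be^{\mathrm in\Phi}\bigr)\,dt\,d\omega .
\]
The amplitude $B$ is supported in $\operatorname{supp}\chi$, and each of its derivatives is bounded
uniformly in $n,\xi,x$. The measure $f_\xi$ has total mass zero and a bounded density. Adding
$\pm c'f_\xi$ to the uniform measure, for a small fixed $c'>0$, gives probability measures
$\mu_\xi,\nu_\xi$.

The function $n^{-1}\chi\cos n\Phi$ is $O(1)$-Lipschitz, and its integral against $f_\xi$ is
$\frac{\xi_1}{2n}\int\chi^2\,dv+O(n^{-2})$. Hence $\W_1(\mu_\xi,\nu_\xi)\gtrsim1/n$ for large $n$,
uniformly in $\xi$.

\emph{Step 2: smoothing the splitting map.} Fix a tree with root in $X$, and put
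\[
\varrho_l(\omega)=\sin\theta(\omega,y_l)+\frac1n,\qquad
\Lambda_i=\varrho_i^{-m}+\frac1k\sum_{l=1}^k\varrho_l^{-m}.
\]
Then $\Lambda_i\gtrsim1$ and $\int_S\Lambda_i\,d\omega\lesssim\log n$. Using a cutoff in
$\theta(\omega,y_l)$, modify $u_l$ within distance $2/n$ of $\pm y_l$ so that it becomes locally
constant within distance $1/n$ of these points. Since $|\nabla^j\theta|\lesssim(\sin\theta)^{1-j}$,
the result $\tilde u_l$ satisfies
\[
|u_l-\tilde u_l|\lesssim n^{-1}\mathbf 1_{\{\varrho_l\le3/n\}}\lesssim n^{-d}\varrho_l^{-m},\qquad
|\nabla_\omega^j\tilde u_l|\lesssim\varrho_l^{1-j}\quad(1\le j\le d).
\]
Define $\tilde Z$ and $\tilde\alpha_i$ by \eqref{eq:alpha} with $\tilde u_l$ in place of $u_l$. By
Jensen's inequality, the $\omega$-derivatives of order $j\in[1,d]$ of $e^{a(t)\tilde u_i}$ and of
$\tilde Z$ are $O(\Lambda_i^{(j-1)/m})$. The same holds after one derivative in $t$. A product of
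such derivatives of total order at most $d$ is $O(\Lambda_i)$. Hence, for $p\in\{0,1\}$ and
$0\le j\le d$,
\begin{equation}\label{eq:smooth}
|\partial_t^p\nabla^j_\omega\tilde\alpha_i|\lesssim\Lambda_i/k,\qquad
|\partial_t^p(\alpha_i-\tilde\alpha_i)|\lesssim n^{-d}\Lambda_i/k .
\end{equation}

\emph{Step 3: integration by parts.} Split $\alpha_i=\tilde\alpha_i+(\alpha_i-\tilde\alpha_i)$. In
the first part, integrate by parts $d$ times in $\omega$, using $|\nabla_\omega\Phi|\gtrsim1$. By
\eqref{eq:smooth},
\[
\int_S\alpha_iBe^{\mathrm in\Phi}\,d\omega=\int_SB_ie^{\mathrm in\Phi}\,d\omega,\qquad
|B_i|+|\partial_tB_i|\lesssim n^{-d}\Lambda_i(\omega)/k,
\]
where $B_i$ is supported in $\operatorname{supp}\chi$.

If the meridian with longitude $\omega$ meets the ball $|v|<\varepsilon$, it does so in a straight
segment. Let $e(\omega)$ be the unit direction of this segment. Along it,
$\partial_t\Phi=s\,\ip{\xi}{e(\omega)}$, where $s=|\partial_tv|\asymp1$ and $|\partial_ts|\lesssim1$.
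The trivial bound and one integration by parts in $t$ give, for every $t_0$,
\[
\Bigl|\int_{t_0}^\pi B_ie^{\mathrm in\Phi}\,dt\Bigr|\lesssim
\frac{n^{-d}\Lambda_i(\omega)}k\,\min\Bigl(1,\frac1{n|\ip{\xi}{e(\omega)}|}\Bigr).
\]
Let $\xi$ be uniform in the ball $|\xi-e_1|\le\varepsilon$. Then $\ip{\xi}{e(\omega)}$ has a bounded
density, so the minimum has expectation $O(n^{-1}\log n)$. Integrating in $\omega$ and $t_0$ and
summing over $i$ in \eqref{eq:dual}, we obtain
\[
\mathbb E_\xi\,\W_\T(\mu_\xi,\nu_\xi)\lesssim n^{-d-1}(\log n)^2
\]
for every tree with root in $X$. By Fubini's theorem the same bound holds for
$\mathbb E_\xi\,\STSW_\sigma(\mu_\xi,\nu_\xi)$, and hence for at least one $\xi$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Choose $k+1$ points $z_0,\dots,z_k$ on the equator $S$, at mutual distances at least $c_dk^{-1/m}$.
The vectors $\alpha(z_j,\T)\in\R^k$ satisfy a nontrivial relation $\sum_jc_j\alpha(z_j,\T)=0$.
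Summing the coordinates gives $\sum_jc_j=0$. After rescaling, the positive and negative parts of the
measure with mass $c_j$ at $z_j$ are probability measures $\mu,\nu$. All the points have $t=\pi/2$,
so $\Rad\mu=\Rad\nu$. The supports of $\mu$ and $\nu$ are disjoint, so
$\W_1(\mu,\nu)\ge c_dk^{-1/m}$.
\end{proof}

\end{document}
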